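\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dW}{d_{\mathcal W}}
\newcommand{\M}{\mathcal M}
\newcommand{\Ctr}{\mathcal C}
\newcommand{\Err}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{\LARGE \bf On the Gaussian Limit of Nonlinear Feedback Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a discrete-time Linear Time-Invariant (LTI) system in feedback with a scalar Lipschitz nonlinearity and driven by i.i.d.\ noise. The stochastic describing function method computes the spectra of this loop by assuming that the input of the nonlinearity is Gaussian. We examine this assumption for loops that satisfy the circle criterion and whose bandwidth is at most comparable to that of the forcing. The decisive quantity is the largest correlation $\beta$ that the method itself predicts between the input of the nonlinearity and its distortion. Using Stein's method, we bound the errors of the predicted distributions and spectra in terms of $\beta$, the residual of the describing function equations and, for non-Gaussian noise with a third moment, the peak of one impulse response. The bound does not depend on the order of the system and does not require the distortion to be small. For Gaussian noise that excites the whole band of the loop, we prove the converse: the loop is asymptotically Gaussian, jointly with its input, if and only if the equations have approximate solutions with $\beta\to0$. In that setting, loops of bounded order become Gaussian only by becoming linear, however close their poles are to the unit circle. We also prove that a fixed-point iteration for the equations converges when the loop gain is below $1/\sqrt2$.
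\end{abstract}

\section{INTRODUCTION}

Many nonlinear control systems consist of an LTI system in feedback with a memoryless nonlinearity $N$. When the input is random, the standard tool for such a loop is the stochastic describing function method~\cite[Ch.~7]{gelb}, \cite{smith}. One assumes that the input $v$ of the nonlinearity is Gaussian and splits $N(v)$ into a bias, a linear gain and a distortion. A Hermite expansion gives the Power Spectral Density (PSD) of the distortion. This yields closed equations for the mean and PSD of $v$, which are solved by iteration.

The usual defense of the Gaussian assumption is that a low-pass filter makes its input more nearly Gaussian. In open loop this is a central limit theorem, studied by Rosenblatt~\cite{rosenblatt} and Mallows~\cite{mallows}. With the describing function method as their motivation, Murthy, Bamieh and Srikant~\cite{mbs} recently gave Wasserstein bounds for a filter whose dominant pole approaches the unit circle and whose input is locally dependent. In a loop, however, the input of the filter is a function of its own past output, so it remembers as long as the filter does. Open-loop theorems therefore do not apply.

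For the loop itself, the closest work we know consists of approximate cumulant calculations~\cite{sawaragi} and contraction arguments~\cite{holtzman} (see~\cite{bergen} for sinusoidal inputs). A contraction argument is informative when the filtered distortion is small. It says nothing about a loop whose distortion is large but has been made Gaussian.

In this paper we treat the closed loop. The describing function model predicts a cross-correlation between $v$ and the distortion; let $\beta$ be its largest absolute value over all lags. If $v$ were Gaussian, this cross-correlation would vanish by Bussgang's theorem~\cite{bussgang}. We show that this second-order consistency check decides the matter. Under the circle criterion and a bandwidth condition, we prove the following.
\begin{itemize}
\item[(i)] If the equations hold approximately and $\beta$ is small, then $v$ is nearly Gaussian and the predicted spectra are nearly correct. For non-Gaussian noise we also need a third moment and a small peak in the impulse response from the noise to $v$.
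\item[(ii)] For Gaussian noise that excites the band of the loop, the condition in (i) is necessary for $v$ to be asymptotically Gaussian jointly with the noise.
\item[(iii)] In the setting of (ii), loops of bounded order are asymptotically Gaussian only if they are asymptotically linear.
\end{itemize}
In particular, a pole near the unit circle does not justify the method. On the other hand, we exhibit all-pass loops of growing order for which the method is asymptotically exact while the distortion stays of order one.

The key idea is to bound the Hessian of a loop signal with respect to the noise, as in the second-order Poincar\'e inequalities of Chatterjee~\cite{chatterjee} and Nourdin, Peccati and Reinert~\cite{npr}. For (i) we construct the solution by an iteration modeled on Bolthausen's scheme~\cite{bolthausen}, using nonlinearities of zero mean slope as in orthogonal message passing~\cite{maping}. Gaussian limits for a fixed number of such iterations are known for randomized or strongly delocalized matrices~\cite{dls,gorini}. Here the matrix is a deterministic filter with no prescribed rate of delocalization, and the object of interest is the fixed point. For (ii) we use a Neumann series with the mean removed at every step, a device familiar from homogenization~\cite{bourgain}.

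Section~\ref{sec:model} describes the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} contains the main proofs and Section~\ref{sec:examples} the two examples. The fixed-point iteration is analyzed in the Appendix.

\section{MODEL AND PRELIMINARIES}
\label{sec:model}

Time runs over $\mathbb Z$. A filter $Q$ is identified with its frequency response $Q(\omega)$ and with a convolution operator on $\ell^2$. Its real impulse response is denoted by the lower-case letter $q$, and $Q(0)$ is its DC gain. Integrals and the norms $\|Q\|_p$ use the measure $d\omega/2\pi$, while $\|q\|_p$ is the $\ell^p$ norm. For a stationary process $u$, we write $\|u\|=(\E u_0^2)^{1/2}$, $R_u$ for the autocovariance and $S_u$ for its transform, the PSD. Every square-integrable, time-invariant function of i.i.d.\ noise has a PSD.

Consider the loop
\begin{equation}\label{eq:loop}
v=Gd+Hw,\qquad w_t=N(v_t),
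\end{equation}
where $g,h\in\ell^1$. We scale $v$ so that $\|G\|_2=1$ and put $\lambda=\|G\|_\infty^2\ge1$. Fix $\gamma\in(0,1)$ and $K\ge1$, and assume:
\begin{itemize}
\item[(A1)] The $d_t$ are i.i.d.\ with mean $0$, variance $1$ and $\E|d_t|^3\le K$.
\item[(A2)] $N$ is $1$-Lipschitz, $|N(0)|\le K$ and $\|H\|_\infty\le\gamma$.
\item[(A3)] $\lambda\|H\|_2^2\le K$.
\end{itemize}
Assumption (A2) is the circle criterion for a slope-restricted nonlinearity, after the usual loop transformation. It allows saturations and dead zones. In (A3), $1/\lambda$ is the bandwidth of the forcing $Gd$, and $\|H\|_2^2$ measures that of the loop. Both may tend to zero, as they do in a low-pass limit. For the converse we use a stronger condition:
\begin{itemize}
\item[(A4)] $\lambda|H(\omega)|^2\le K|G(\omega)|^2$ for all $\omega$.
\end{itemize}
It holds, for example, if the noise enters at the same point as $w$, so that $G$ is a multiple of $H$. It also holds if the forcing is white.

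The map $u\mapsto Gd+HN(u)$ is a $\gamma$-contraction for $\|\cdot\|$. Hence \eqref{eq:loop} has a unique square-integrable stationary solution $v$, and every $u$ that is jointly stationary with $d$ satisfies
\begin{equation}\label{eq:stab}
\|u-v\|\le(1-\gamma)^{-1}\|u-Gd-HN(u)\|.
\end{equation}

\subsection{The describing function equations}

A \emph{candidate} is a pair $(m,S)$, consisting of a mean and a PSD, such that $|m|\le K'$, $S\le K'\lambda$ and $\sigma^2:=\int S\in[1/K',K']$. Here $K'$ is fixed and sufficiently large in terms of $\gamma$ and $K$. The letters $C,c$ denote positive constants that depend only on $\gamma,K,K'$.

Let $x$ be the stationary Gaussian process with mean $m$ and PSD $S$. Define the bias, the gain and the distortion function by
\[
\mu=\E N(x_0),\qquad k=\E N'(x_0),\qquad f(u)=N(u)-\mu-k(u-m).
\]
Let $\hat N_j$ be the coefficients of $N(m+\sigma\,\cdot)$ in the orthonormal Hermite basis. The distortion $f(x)$ has autocovariance
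\[
\varphi_\tau=\sum_{j\ge2}\hat N_j^2\,\big(R_x(\tau)/\sigma^2\big)^j ,
\]
and we denote its PSD by $\Phi$. Since $\Var N(x_0)\le\sigma^2$ and $\sum_\tau R_x(\tau)^2\le\sigma^2\|S\|_\infty$,
\begin{equation}\label{eq:phi}
\|\Phi\|_1\le(1-k^2)\|S\|_1,\qquad
\|\Phi\|_\infty\le\|\varphi\|_1\le(1-k^2)\|S\|_\infty .
\end{equation}
The method closes the loop around the gain $k$ and treats the distortion as a second, uncorrelated input. With
\[
A=\frac{G}{1-kH},\qquad L=\frac{H}{1-kH},
\]
whose impulse responses are summable by Wiener's lemma, its equations are
\begin{equation}\label{eq:df}
m=H(0)\mu,\qquad S=|A|^2+|L|^2\Phi .
\end{equation}
We attach two deterministic numbers to a candidate:
\begin{equation}\label{eq:index}
\delta=|m-H(0)\mu|+\big\|\sqrt S-\sqrt{|A|^2+|L|^2\Phi}\,\big\|_2,
\qquad
\beta=\|l*\varphi\|_\infty .
\end{equation}
The first is the residual of \eqref{eq:df}. The second is the largest predicted correlation between $v$ and the distortion.

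Let $\dW$ be the Wasserstein-1 distance. The method uses Gaussian formulas both for pairs of values of $v$ and for the correlation of $N(v)$ with $d$. For Gaussian noise we therefore measure the non-Gaussianity of the loop by
\[
\Delta=\sup_{\tau\in\mathbb Z,\ \|\theta\|_2\le1}\ \inf_{Y\text{ Gaussian}}
\dW\big((v_0,v_\tau,\ip{\theta}{d}),\,Y\big).
\]

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
Objective: To decide from the equations \eqref{eq:df} whether the loop \eqref{eq:loop} is nearly Gaussian, and to bound the error of their predictions.
\end{minipage}}
\end{center}

\subsection{Gaussian tools}

The terms $\mu$, $k(x-m)$ and $f(x)$ are the orthogonal projections of $N(x)$ onto the constants, the linear functions of the underlying Gaussian variables, and the complement of both. Also, $\|\sqrt{S_u}-\sqrt{S_{\tilde u}}\|_2\le\|u-\tilde u\|$ for jointly stationary processes. Hence, for two nonlinearities and two jointly Gaussian stationary inputs,
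\begin{equation}\label{eq:couple}
|\mu-\tilde\mu|^2+\|k(x-m)-\tilde k(\tilde x-\tilde m)\|^2
+\big\|\sqrt\Phi-\sqrt{\tilde\Phi}\big\|_2^2\le\|N(x)-\tilde N(\tilde x)\|^2 .
\end{equation}

Let $D$ be the gradient (Malliavin derivative) with respect to a countable family of independent standard normal variables. Let $T_t$ be the Ornstein--Uhlenbeck semigroup and $\M=\int_0^\infty e^{-t}T_t\,dt$. The operator $\M$ preserves means and does not increase $L^p$ norms.

\begin{proposition}\label{prop:gauss}
Let $F,F_1,\dots,F_j$ be in the $L^2$ domain of $D$.
\begin{enumerate}
\item $\Var F\le\E\|DF\|_2^2$ and $\E(F-\E F)^4\le9\,\E\|DF\|_2^4$.
\item $\Cov(F_1,F_2)=\E\ip{DF_1}{\M DF_2}$.
\item Suppose the gradients have finite fourth moments, and let $Y$ be Gaussian with the mean and covariance of $(F_1,\dots,F_j)$. If $\Lambda\in C^2(\mathbb R^j)$ has second derivatives bounded by $1$, then
\[
|\E\Lambda(F_1,\dots,F_j)-\E\Lambda(Y)|\le C_j\max_{i,i'}\big(\Var\ip{DF_i}{\M DF_{i'}}\big)^{1/2}.
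\]
\end{enumerate}
\end{proposition}
\begin{proof}
See~\cite[Sec.~2 and Prop.~3.1]{npr} and~\cite[Thm.~6.1.2]{np}.
\end{proof}

\section{MAIN RESULTS}
\label{sec:main}

Put $\chi(u)=\exp(-c\sqrt{\log(1/u)})$ for $0<u<1$, with $\chi(0)=0$ and $\chi(u)=1$ for $u\ge1$.

\begin{theorem}\label{thm:suff}
Assume (A1)--(A3), and let $(m,S)$ be a candidate with Gaussian process $x$. Put $\alpha=0$ if $d$ is Gaussian and $\alpha=\|a\|_\infty$ otherwise, and let
\[
\Err=\delta^c+\chi(\alpha)+\min\Big\{\chi(\lambda\|l\|_\infty),\ \big(\log(2+1/\beta)\big)^{-c}\Big\}.
\]
\begin{itemize}
\item[(i)] For all times $t_1,\dots,t_j$,
\[
\dW\big((v_{t_1},\dots,v_{t_j}),(x_{t_1},\dots,x_{t_j})\big)\le C_j\Err .
\]
If $d$ is Gaussian, then also $\Delta\le C\Err$.
\item[(ii)] $|\E v_0-m|+\|S_v-S\|_1\le C\Err$.
\item[(iii)] Let $z=G_zd+H_zw$, where $g_z,h_z\in\ell^1$ and each of $\|G_z\|_2$, $\|H_z\|_\infty$, $\lambda\|H_z\|_2^2$ is at most $K$. Then
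\[
\Big\|S_z-|G_z+kH_zA|^2-\frac{|H_z|^2}{|1-kH|^2}\,\Phi\Big\|_1\le C\Err .
\]
\end{itemize}
\end{theorem}

No quantity in $\Err$ refers to the unknown law of $v$. The next theorem shows that the condition $\delta+\beta\to0$ is the right one.

\begin{theorem}\label{thm:iff}
Consider a sequence of loops $(G,H,N)$ with Gaussian noise that satisfy (A1)--(A4) with the same $\gamma$ and $K$. The following are equivalent:
\begin{itemize}
\item[(i)] $\Delta\to0$;
\item[(ii)] there are candidates with $\delta\to0$ and $\beta\to0$;
\item[(iii)] the true pairs $(\E v_0,S_v)$ are candidates with $\delta\to0$ and $\beta\to0$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:order}
In the setting of Theorem~\ref{thm:iff}, suppose that the filters $H$ are causal and rational, of bounded degree. Then $\Delta\to0$ if and only if the mean-square distance from $v_0$ to the affine functions of $d$ tends to zero.
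\end{corollary}

Thus a plant of bounded order can make such a loop Gaussian only by attenuating the distortion.

For smaller gains the criterion can be evaluated by a convergent algorithm. Given a distortion PSD, solve \eqref{eq:df} with $\Phi$ frozen at that PSD; this amounts to two scalar equations for $(m,\sigma)$. Then recompute $\Phi$ from the resulting pair $(m,S)$. Call this update $\mathcal T$.

\begin{proposition}\label{prop:iter}
Assume (A2) with $\gamma<1/\sqrt2$. Then $\mathcal T$ is well defined and contracts the distance $\|\sqrt\Phi-\sqrt{\tilde\Phi}\|_2$ by the factor $\gamma/\sqrt{1-\gamma^2}$. The equations \eqref{eq:df} have a unique solution, and it is a candidate. If $\beta_*$ is its value of $\beta$, then every candidate satisfies $|\beta-\beta_*|\le C\delta$. Consequently, in the setting of Theorem~\ref{thm:iff} with $\gamma<1/\sqrt2$,
\[
\Delta\to0\iff\beta_*\to0 .
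\]
\end{proposition}

Theorem~\ref{thm:suff} is proved in Section~\ref{sec:suff}, Theorem~\ref{thm:iff} and Corollary~\ref{cor:order} in Section~\ref{sec:nec}, and Proposition~\ref{prop:iter} in the Appendix.

\section{PROOFS}
\label{sec:proofs}

\subsection{Products of filters and random gains}

For a random sequence $y$, let $Dy$ be the matrix with rows $Dy_t$. If $\E\|y\|_2^2<\infty$, put
\[
\tn{y}=\big(\E\tr[(Dy\,Dy^\top)^2]\big)^{1/4},\qquad
[y]=\tn{y}+\|\E y\|_2,\qquad
|y|_4=\big(\E\|y\|_4^4\big)^{1/4}.
\]
The seminorm $\tn{\cdot}$ is built on the Schatten 4-norm, which dominates the operator norm. Hence $\tn{Qy}\le\|Q\|_\infty\tn y$, and Proposition~\ref{prop:gauss} gives
\begin{equation}\label{eq:weak}
\E\ip{\theta}{y}^2\le\|\theta\|_2^2\,[y]^2\qquad(\theta\in\ell^2).
\end{equation}
Also $\tn{\M y}\le\tn y$, by $DT_t=e^{-t}T_tD$ and Jensen's inequality. A process $\xi$ acts on sequences by pointwise multiplication. We differentiate infinite sums termwise. This is justified by truncation, since $D$ is closed and the operator norms of the gradient matrices below are in $L^4$.

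\begin{lemma}\label{lem:basic}
(a) For every filter $Q$, $|Qy|_4\le2(\|Q\|_2\|Q\|_\infty)^{1/2}[y]$.

(b) If $|\xi_t|\le B_0$ and $\|D\xi_t\|_2\le B_1$ for all $t$, and $\|D\xi\|_\op\le B_2$, then
\[
\tn{\xi y}\le B_0\tn y+(B_1B_2)^{1/2}|y|_4 .
\]
\end{lemma}
\begin{proof}
(a) Let $Q_t$ be the rows of $Q$, and let $W=Dy\,Dy^\top$. By Proposition~\ref{prop:gauss},
\[
|Q(y-\E y)|_4^4\le9\,\E\sum_t\ip{Q_t}{WQ_t}^2
\le9\|Q\|_2^2\,\E\tr(QW^2Q^\top)\le9\|Q\|_2^2\|Q\|_\infty^2\tn y^4 .
\]
The sequence $Q\E y$ has supremum at most $\|Q\|_2\|\E y\|_2$ and $\ell^2$ norm at most $\|Q\|_\infty\|\E y\|_2$. Its $\ell^4$ norm is at most the geometric mean of these.

(b) We have $D(\xi y)=\xi\,Dy+y\,D\xi$. With $W=D\xi\,D\xi^\top$, the fourth power of the Schatten norm of the second term is
\[
\sum_{t,\tau}y_t^2y_\tau^2W_{t\tau}^2\le\sum_ty_t^4\sum_\tau W_{t\tau}^2\le B_1^2B_2^2\|y\|_4^4 .
\]
\end{proof}

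Call a filter $Q$, or its impulse response, \emph{regular} if $\|Q\|_\infty\le C$ and $\|Q\|_2\le C\lambda^{-1/2}$. The filters $H$, $L$, $G/\sqrt\lambda$, $A/\sqrt\lambda$ and $\sqrt{S/\lambda}$ are regular. So is any $Q$ with $\|Q\|_\infty\le C$ and $\|Q\|_1\le C/\lambda$. For $B\ge1$, call $\xi$ a \emph{$B$-multiplier} if $|\xi_t|\le2$, $\|D\xi_t\|_2\le B$ and $\|D\xi\|_\op\le B\sqrt\lambda$. For such $Q$ and $\xi$, the powers of $\lambda$ in Lemma~\ref{lem:basic} cancel, and we obtain
\begin{equation}\label{eq:step}
\tn{\xi Qy}\le CB[y],\qquad
\tn{\sqrt\lambda\,\xi q}\le B\lambda^{3/4}\|q\|_4\le CB(\lambda\|q\|_\infty)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:word}
Let $\xi^1,\dots,\xi^j$ be jointly stationary $B$-multipliers of mean zero. Let $Q_1,\dots,Q_j$ be regular, with $\lambda\|q_i\|_\infty\le\eta$. Then
\[
y=\sqrt\lambda\;\xi^jQ_j\cdots\xi^2Q_2\,\xi^1q_1
\]
satisfies $\|y\|_2\le C^j$ and $[y]\le(CB)^j\sqrt\eta$.
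\end{lemma}
\begin{proof}
The first bound is clear. We prove the second by induction on $j$, for all such products at once. For $j=1$ the mean vanishes and \eqref{eq:step} applies. For $j\ge2$, the first inequality in \eqref{eq:step} bounds $\tn y$, so it remains to bound $\E y$.

Let $W=\xi^jQ_j\cdots Q_2\xi^1$. By stationarity $\E W$ is a filter, so
\[
\|\E y\|_2\le\sqrt\lambda\,\|Q_1\|_\infty\|\E W\|_2 .
\]
The last norm is the $\ell^2$ norm of row $0$ of $\E W$. Row $0$ of $\sqrt\lambda\,W$ equals $\xi^j_0\,y'$, where
\[
y'=\sqrt\lambda\;\xi^1Q_2^\top\cdots Q_{j-1}^\top\,\xi^{j-1}\check q_j
\]
and $\check q_j$ is the time reversal of $q_j$. This is a product of length $j-1$. By \eqref{eq:weak}, $\|\E(\xi_0^jy')\|_2\le2[y']$, which completes the induction.
\end{proof}

\begin{lemma}\label{lem:stein}
Suppose $\|DF_i\|_2\le B$ and $\tn{DF_i}\le\kappa$ for $i\le j$, where $B\ge1$.

(a) The vector $F=(F_1,\dots,F_j)$ can be coupled to a Gaussian vector $Y$ with the same mean and covariance so that $\E|F-Y|^2\le C_jB^2\kappa^{1/3}$.

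(b) If $f\in C^1$, $|f'|\le2$ and $\E f'(F_1)=0$, then $|\Cov(f(F_1),F_2)|\le4B\kappa$.
\end{lemma}
\begin{proof}
By the product rule and the Poincar\'e inequality, $\Gamma_{ii'}=\ip{DF_i}{\M DF_{i'}}$ has standard deviation at most $2B\kappa$. Part (b) follows from $\Cov(f(F_1),F_2)=\E[f'(F_1)\Gamma_{12}]$.

For (a), mollify a Lipschitz test function at scale $\sqrt{B\kappa}$ and apply Proposition~\ref{prop:gauss}. This gives $\dW(F,Y)\le C_j\sqrt{B\kappa}$. The centered fourth moments are $O(B^4)$, so it suffices to apply
\begin{equation}\label{eq:holder}
\E|F-Y|^2\le(\E|F-Y|)^{2/3}(\E|F-Y|^4)^{1/3}
\end{equation}
to an optimal coupling.
\end{proof}

\subsection{The condition is sufficient}
\label{sec:suff}

Let $P$ be any filter with $p\in\ell^1$ and $|P|\le|L|$, and put
\[
\eta=\lambda\|p\|_\infty+\alpha,\qquad \eps=\delta+\|(L-P)\sqrt\Phi\|_2 .
\]
In Steps 1--6 we prove Theorem~\ref{thm:suff} with $\eps^c+\chi(\eta)$ in place of $\Err$. In Step 7 we choose $P$. All left-hand sides in the theorem are bounded, so we may assume that $\eps$ and $\eta$ are small.

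Fix an integer $n\ge1$ and let $s=e^{-C_1n}$, where the constant $C_1$ is chosen in Step 4. By mollification, choose a smooth $1$-Lipschitz $N_s$ with $|N-N_s|\le s$ and $|N_s''|\le C/s$. Realize $d_t$ as a function of a standard normal variable $\zeta_t$, with the $\zeta_t$ independent. As shown in the Appendix, there is $d'_t=\psi(\zeta_t)$ of mean $0$ and variance $1$ such that
\begin{equation}\label{eq:psi}
\|d-d'\|\le s,\qquad |\psi'|+|\psi''|\le Cs^{-C}.
\end{equation}
For Gaussian noise we take $\psi$ to be the identity.

In this subsection $B$ denotes a bound of the form $e^{Cn^2}$, and $\kappa$ a bound of the form $e^{Cn^2}\eta^c$. The exponents in these bounds change only a fixed number of times, independent of $n$.

\medskip\noindent\textit{Step 1: The iterates are nearly Gaussian.}
Let $\zeta'$ be an independent copy of $\zeta$. For $0\le i\le n+1$, define
\[
v^0=m+\sqrt S\,\zeta',\qquad v^{i+1}=m+Ad'+Pr^i,\qquad r^i=f_i(v^i),
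\]
where
\[
f_i(u)=N_s(u)-\mu_i-k_i(u-m),\qquad \mu_i=\E N_s(v^i_0),\qquad k_i=\E N_s'(v_0^i).
\]
Then $v^i$ has mean $m$, while $r^i$ and $\xi^i=f_i'(v^i)$ have mean zero. From $Dv^{i+1}=A\,Dd'+P\xi^iDv^i$ we get $\|Dv^i\|_\op\le e^{Cn}\sqrt\lambda$. Since $\|p\|_2\le C\lambda^{-1/2}$, the same identity gives $\|Dv^i_t\|_2\le e^{Cn}$. Thus each $\xi^i$ is an $e^{Cn}$-multiplier. By the Poincar\'e inequality, $v^i$ and $r^i$ have variances at most $B$ and PSDs at most $B\lambda$.

Let $q$ be regular with $\lambda\|q\|_\infty\le\kappa$, and let $F=\ip{q}{r^i}$. Put $y_i=\sqrt\lambda\,\xi^iq$ and $y_j=\xi^jP^\top y_{j+1}$ for $j<i$. By the chain rule,
\[
D_\zeta F=\lambda^{-1/2}\sum_{j=1}^i\psi'(\zeta)A^\top y_j,\qquad D_{\zeta'}F=\sqrt{S/\lambda}\;y_0 .
\]
Lemma~\ref{lem:word} gives $\|y_j\|_2\le B$ and $[y_j]\le\kappa$. Lemma~\ref{lem:basic}, with $\psi'(\zeta)$ in the role of $\xi$, then yields
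\begin{equation}\label{eq:hess}
\|DF\|_2\le B,\qquad\tn{DF}\le\kappa,\qquad|D_\zeta F|_4\le\kappa .
\end{equation}
This applies in particular to $F=(Pr^i)_t$.

The gradient of $(Ad')_t$ has entries $a_{t-\tau}\psi'(\zeta_\tau)$. For Gaussian noise it is constant, and otherwise $\|a\|_4\le C\sqrt\eta$. Hence the first two bounds in \eqref{eq:hess} also hold for $F=v^i_t$, and so does the third if the noise is not Gaussian. Lemma~\ref{lem:stein} therefore applies to any collection of the variables $v^i_t$ and $\ip{q}{r^i}$. For Gaussian noise we may include $\ip\theta d$ with $\|\theta\|_2\le1$.

\medskip\noindent\textit{Step 2: The distortion is nearly uncorrelated with the noise.}
Let $b_\tau=\E r_0^id'_\tau$ and $\|\theta\|_2=1$. Then $\ip\theta b=\E\xi_0^i\Gamma$, where $\Gamma=\ip{Dv_0^i}{\M D\ip{\theta}{d'}}$. The vector $\M D\ip\theta{d'}$ has entries $\theta_\tau\psi_1(\zeta_\tau)$, with $|\psi_1|\le\sup|\psi'|$ and $|\psi_1'|\le\sup|\psi''|$. Thus
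\[
\|D\Gamma\|_2\le\sup|\psi'|\;\|D^2v_0^i\|_\op+\sup|\psi''|\;\|D_\zeta v_0^i\|_\infty .
\]
The last term is absent for Gaussian noise. By Step 1, $\Var\Gamma\le\kappa$. Since $\E\xi^i_0=0$, we conclude that $\|b\|_2\le\kappa$.

\medskip\noindent\textit{Step 3: The spectrum of the distortion.}
Let $S_i$ be the PSD of $v^i$. Let $\varphi^i$ and $\Phi_i$ be the distortion covariance and PSD that $N_s$ produces from a Gaussian input with mean $m$ and PSD $S_i$. By Lemma~\ref{lem:stein}(a), $\mu_i$ and $k_i$ are within $\kappa$ of the bias and gain for this input, and
\[
\|R_{r^i}-\varphi^i\|_\infty\le\kappa .
\]
To control the PSD we need a bound in $\ell^2$. Put $q=(R_{r^i}-\varphi^i)/(B\lambda)$. For a suitable $B$, Step 1 and \eqref{eq:phi} show that $q$ is regular, and $\lambda\|q\|_\infty\le\kappa$. By Lemma~\ref{lem:stein}(b) and \eqref{eq:phi},
\[
|\ip q{R_{r^i}}|=|\Cov(r^i_0,\ip q{r^i})|\le\kappa,\qquad
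|\ip q{\varphi^i}|\le\|q\|_\infty\|\varphi^i\|_1\le\kappa .
\]
Subtracting gives $\|S_{r^i}-\Phi_i\|_2^2\le\kappa\lambda$. A regular $Q$ satisfies $\||Q|^2\|_2\le C\lambda^{-1/2}$. Using Step 2 for the cross term, we obtain
\begin{equation}\label{eq:spec}
\big\|S_{Q_0d'+Qr^i}-|Q_0|^2-|Q|^2\Phi_i\big\|_1\le\kappa
\end{equation}
whenever $Q$ is regular and $\|Q_0\|_2\le C$.

\medskip\noindent\textit{Step 4: The iterates keep the statistics of the candidate.}
Let $e_i=\|\sqrt{S_i}-\sqrt S\|_2$, so that $e_0=0$. Apply \eqref{eq:couple} to $m+\sqrt S\zeta'$ and $m+\sqrt{S_i}\zeta'$. Since $\sigma\ge c$, this gives
\[
\|\sqrt{\Phi_i}-\sqrt\Phi\|_2+|\mu_i-\mu|+|k_i-k|\le C(e_i+s)+\kappa .
\]
By \eqref{eq:spec} and the definition of $\delta$,
\[
e_{i+1}\le\kappa+\big\||P|\sqrt{\Phi_i}-|L|\sqrt\Phi\big\|_2+\delta\le C(e_i+s)+\eps+\kappa .
\]
Hence all these errors are at most $\vartheta:=C_2^n(s+\eps+\kappa)$, where $C_2$ does not depend on $C_1$. Choose $C_1$ so that $C_2^ns\le\gamma^{2n}$. Then take
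\[
n=\Big\lfloor c\min\big\{\log(1/\eps),\sqrt{\log(1/\eta)}\big\}\Big\rfloor
\]
with $c$ small. (If $\eps=\eta=0$, let $n\to\infty$ at the end.) With this choice,
\[
\Err_0:=\gamma^n+\sqrt\vartheta\le C\big(\eps^c+\chi(\eta)\big).
\]
In particular, $\|v^i\|$ and $\|r^i\|$ are at most $C$.

By \eqref{eq:spec}, $\|(L-P)r^i\|\le C\vartheta$. Since $d-d'$ is white, $\|A(d-d')\|\le Cs$. Therefore, with errors measured in $\|\cdot\|$,
\begin{align}
v^{i+1}&=m+Ad+Lr^i+O(\vartheta),\label{eq:it1}\\
N(v^i)&=\mu+k(v^i-m)+r^i+O(\vartheta).\label{eq:it2}
\end{align}

\medskip\noindent\textit{Step 5: Successive iterates approach each other.}
The iteration need not be a contraction, because $\|L\|_\infty$ may be large. We use orthogonality instead. Put $u^i=v^{i+1}-v^i$ and $\rho^i=r^{i+1}-r^i$. By Lemma~\ref{lem:stein}(b), $|\E u^j_0\rho^i_0|\le\kappa$ for all $i,j\le n$. Since $N$ is $1$-Lipschitz, \eqref{eq:it2} gives
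\[
k^2\|u^i\|^2+\|\rho^i\|^2\le\|u^i\|^2+C\vartheta .
\]
By \eqref{eq:it1}, $u^{i+1}=H(ku^{i+1}+\rho^i)+O(\vartheta)$, so
\[
\|u^{i+1}\|^2\le\gamma^2\big(k^2\|u^{i+1}\|^2+\|\rho^i\|^2\big)+C\vartheta .
\]
Combining the two inequalities,
\[
\|u^{i+1}\|^2\le\frac{\gamma^2(1-k^2)}{1-\gamma^2k^2}\|u^i\|^2+C\vartheta\le\gamma^2\|u^i\|^2+C\vartheta .
\]
It follows that $\|v^{n+1}-v^n\|\le C\Err_0$.

\medskip\noindent\textit{Step 6: Comparison with the loop.}
We now have $v^n-m=Ad+Lr^n+O(\Err_0)$. Apply the filter $1-kH$, and use \eqref{eq:it2} and $|m-H(0)\mu|\le\delta$. The result is $v^n=Gd+HN(v^n)+O(\Err_0)$. By \eqref{eq:stab},
\[
\|v-v^n\|\le C\Err_0 .
\]
Parts (i) and (ii) hold for $v^n$ by Steps 1 and 4, and hence for $v$. Moreover, $w=\mu+kAd'+(1-kH)^{-1}r^n+O(\Err_0)$, so (iii) follows from \eqref{eq:spec} and Step 4.

\medskip\noindent\textit{Step 7: The choice of $P$.}
Taking $P=L$ gives the term $\chi(\lambda\|l\|_\infty)$ in $\Err$. For the other term, we remove from $L$ the frequencies that carry little distortion. Let $X=\Phi/(K'\lambda)$. By \eqref{eq:phi}, $0\le X\le1$, and the impulse response of $X$ has $\ell^1$ norm at most $1$. Take
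\[
P=L\big(1-(1-X)^j\big)=LX\sum_{i<j}(1-X)^i .
\]
The second expression gives $\lambda\|p\|_\infty\le2^j\beta$. Since $X(1-X)^{2j}\le1/(2j)$, the first gives
\[
\|(L-P)\sqrt\Phi\|_2^2\le K'\lambda\|L\|_2^2/(2j)\le C/j .
\]
For small $\beta>0$ choose $j=\lfloor\frac12\log_2(1/\beta)\rfloor$, and for $\beta=0$ let $j\to\infty$. For other $\beta$ the claim is trivial. This proves Theorem~\ref{thm:suff}.

\begin{remark}
Suppose that $d$ is Gaussian, $N\in C^2$, $|N''|\le K$ and $\gamma<1/3$. Then no smoothing is needed and $2\|L\|_\infty<1$, so the $\xi^i$ are $C$-multipliers. The factor $e^{Cn^2}$ becomes $e^{Cn}$, and the proof gives the power law $\Err=(\delta+\lambda\|l\|_\infty)^c$.
\end{remark}

\subsection{The condition is necessary}
\label{sec:nec}

In this subsection $d$ is Gaussian and (A4) holds. Write $\bar v=v-\E v_0$, and let $\Pi$ be the orthogonal projection onto the closed linear span of $d$.

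We begin with bounds on the true solution. Suppose first that $N$ is smooth, and let $\xi=N'(v)$. The Picard iterates for \eqref{eq:loop} have gradient matrices of norm at most $\sqrt\lambda/(1-\gamma)$. By weak compactness, the same holds for $J=Dv$, and the chain rule gives
\[
J=G+H\xi J=(I-H\xi)^{-1}G .
\]
The rows of $J$ have norm at most $1+\|H\|_2\|J\|_\op\le C$. Proposition~\ref{prop:gauss} and \eqref{eq:stab} with $u=0$ now give
\begin{equation}\label{eq:apriori}
\E v_0^4\le C,\qquad S_v+S_w\le C\lambda .
\end{equation}

For a complex sequence $\theta\in\ell^2$ and $u=(I-H\xi)^{-1}\theta$,
\[
2\operatorname{Re}\ip u\theta=\|\theta\|_2^2+\|u\|_2^2-\|H\xi u\|_2^2\ge\|\theta\|_2^2 .
\]
So the filter $\E(I-H\xi)^{-1}$ has real part at least $1/2$ at almost every frequency. Since $\Pi\bar v=(\E J)d$, we obtain
\begin{equation}\label{eq:dom}
\tfrac14|G|^2\le S_{\Pi\bar v}\le S_v\le2|G|^2+2|H|^2S_w\le C|G|^2 ,
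\end{equation}
where the last step uses (A4). By \eqref{eq:stab}, the bounds \eqref{eq:apriori} and \eqref{eq:dom} extend to Lipschitz $N$ by mollification. In particular, $(\E v_0,S_v)$ is a candidate, and
\begin{equation}\label{eq:dom2}
\E\ip\theta{\bar v}^2\le C\,\E\big(\Pi\ip\theta{\bar v}\big)^2\qquad(\theta\in\ell^2).
\end{equation}

The next lemma takes the place of Step 3. The difficulty is that no filter in the loop is known to have a small peak.

\begin{lemma}\label{lem:nec}
Along a sequence of loops as in Theorem~\ref{thm:iff}, let $k\in[-1,1]$, let $r$ be the centered version of $w-kv$, and let $b_\tau=\E r_0d_\tau$. If $q$ is regular and $\lambda\|q\|_\infty\to0$, then
\[
\limsup|\Cov(r_0,\ip qr)|\le C\limsup\|b\|_2 .
\]
\end{lemma}
\begin{proof}
Replacing $N$ by $N_s$ changes $r$ by $O(s)$ in $\|\cdot\|$, and hence changes both sides by $O(s)$. The constant $C$ obtained below does not depend on $s$. We may therefore assume that $N$ is smooth, with $N''$ bounded uniformly along the sequence. Then $\xi$ is a $B$-multiplier for a fixed $B$.

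Call a sequence of random vectors $y$ \emph{negligible} if, for each $\eps>0$, there is a sequence $y'$ with $[y']\to0$ and $\limsup\E\|y-y'\|_2^2\le\eps$. By \eqref{eq:weak}, it then satisfies
\begin{equation}\label{eq:negl}
\sup_{\|\theta\|_2\le1}\E\ip\theta y^2\to0 .
\end{equation}
Let $\Ctr y=y-\E y$. Negligibility is preserved by sums, by regular filters and by $\M$. By \eqref{eq:step}, it is also preserved by $y\mapsto\Ctr\xi Qy$ for regular $Q$. The operators $\Ctr\xi H$ and $\Ctr\xi H^\top$ have norm at most $\gamma$ on square-integrable random vectors. Their Neumann series converge uniformly along the sequence, so $(I-\Ctr\xi H)^{-1}$ and $(I-\Ctr\xi H^\top)^{-1}$ preserve negligibility too.

We first replace $\ip qr$ by a variable with negligible gradient. Let
\[
y=(I-\Ctr\xi H^\top)^{-1}\,\Ctr\big(\sqrt\lambda\,\xi q\big).
\]
It has mean zero, satisfies $\E\|y\|_2^2\le C$, and is negligible by \eqref{eq:step}. Its defining equation can be written as
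\[
(I-\xi H^\top)y=\sqrt\lambda\,(\xi q-\pi)
\]
for a deterministic $\pi\in\ell^2$. Put $F=\ip qr+\ip{kq-\pi}{\bar v}$. Then
\[
DF=J^\top(\xi q-\pi)=\lambda^{-1/2}G^\top y .
\]
Thus $DF$ is negligible and $\Var F\le C$. Also $\Pi F=0$, because $\E DF=0$. By \eqref{eq:dom2},
\begin{equation}\label{eq:Fclose}
\E(F-\ip qr)^2\le C\,\E(\Pi\ip qr)^2\le C\|Q\|_\infty^2\|b\|_2^2\le C\|b\|_2^2 .
\end{equation}

Next we remove the correlation between $F$ and $v$. By \eqref{eq:dom2}, the linear functional $\Pi\ip{\theta'}{\bar v}\mapsto\Cov(\ip{\theta'}{\bar v},F)$ is well defined and has norm at most $C$. By the Riesz theorem, there is $\theta$ with $\|\theta\|_2\le C$ such that $F-\ip\theta d$ is uncorrelated with every $v_t$. By Proposition~\ref{prop:gauss}, this says that
\[
u=J(\M DF-\theta)
\]
has mean zero. Centering the identity $u=G(\M DF-\theta)+H\xi u$ gives
\[
u=G\M DF+\sqrt\lambda\,Hy',\qquad y':=\lambda^{-1/2}\,\Ctr\xi u .
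\]
Hence
\[
y'=(I-\Ctr\xi H)^{-1}\,\Ctr\xi\,(\lambda^{-1/2}G)\,\M DF
\]
is negligible. The rows of $G$ and $\sqrt\lambda H$ have bounded norm, so \eqref{eq:negl} gives $\E u_0^2\to0$. Therefore
\[
\Cov(r_0,F-\ip\theta d)=\E[(\xi_0-k)u_0]\to0 .
\]
Finally, $|\Cov(r_0,\ip\theta d)|\le C\|b\|_2$. Together with \eqref{eq:Fclose}, this proves the lemma.
\end{proof}

\medskip\noindent\textit{Proof of Theorem~\ref{thm:iff}.}
Clearly (iii) implies (ii), and (ii) implies (i) by Theorem~\ref{thm:suff}. Assume (i). Define $\mu,k,f,\varphi$ from the candidate $(m,S)=(\E v_0,S_v)$, and let $r=f(v)-\E f(v_0)$. The loop equation reads
\begin{equation}\label{eq:exact}
m=H(0)\big(\mu+\E f(v_0)\big),\qquad\bar v=Ad+Lr .
\end{equation}

The Gaussian vectors that approximate $(v_0,v_\tau,\ip\theta d)$ in $\dW$ have bounded first absolute moments, and hence bounded fourth moments. By \eqref{eq:apriori} and \eqref{eq:holder}, the approximation holds in mean square, uniformly in $\tau$ and $\theta$. Their means and covariances may then be corrected to the true ones at a cost $o(1)$. For the corrected vector $Y$, the variable $f(Y_1)$ has mean zero and is uncorrelated with $Y$. Since $f$ is $2$-Lipschitz,
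\begin{equation}\label{eq:four}
|\E f(v_0)|+\|b\|_2+\sup_\tau|\Cov(v_\tau,r_0)|+\|R_r-\varphi\|_\infty\to0 .
\end{equation}

Put $q=(R_r-\varphi)/\lambda$. It is regular by \eqref{eq:apriori} and \eqref{eq:phi}, and $\lambda\|q\|_\infty\to0$. Lemma~\ref{lem:nec} gives $\ip q{R_r}\to0$, and \eqref{eq:phi} gives $\ip q\varphi\to0$. Thus
\begin{equation}\label{eq:l2}
\|S_r-\Phi\|_2=\|R_r-\varphi\|_2=o(\sqrt\lambda).
\end{equation}
By \eqref{eq:exact},
\[
\big\|S-|A|^2-|L|^2\Phi\big\|_1\le C\|b\|_2+C\lambda^{-1/2}\|S_r-\Phi\|_2\to0 .
\]
The residual of the mean equation also tends to zero, so $\delta\to0$. Again by \eqref{eq:exact}, $\Cov(v_\tau,r_0)=(a*b)_\tau+(l*R_r)_\tau$. Hence, by \eqref{eq:four} and \eqref{eq:l2},
\[
\beta\le\sup_\tau|\Cov(v_\tau,r_0)|+\|a\|_2\|b\|_2+\|l\|_2\|R_r-\varphi\|_2\to0 .
\]
This proves (iii).

\medskip\noindent\textit{Proof of Corollary~\ref{cor:order}.}
Affine functions of $d$ are jointly Gaussian with $d$, which gives one direction. Conversely, suppose that $\Delta\to0$ and that $H$ has degree at most $\nu$. Then $L$ is causal and stable, of degree at most $\nu$. Every such filter satisfies $\|l\|_1\le(2\nu+1)\|L\|_\infty$, by Boyd and Doyle~\cite{boyd}. For the true candidate we get
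\begin{equation}\label{eq:power}
\int|L|^2\Phi=\ip l{l*\varphi}\le C(2\nu+1)\beta\to0 .
\end{equation}
By \eqref{eq:exact} and \eqref{eq:l2}, $\|\bar v-Ad\|=\|Lr\|\to0$.

\section{COUNTEREXAMPLES}
\label{sec:examples}

\subsubsection{When the pole approaches the unit circle}
Let $d$ be Gaussian, let $N$ be any fixed non-affine function satisfying (A2), and let
\[
G=\frac{\sqrt{1-\rho^2}\,e^{-\mathrm i\omega}}{1-\rho e^{-\mathrm i\omega}},\qquad
H=\frac{\gamma(1-\rho)\,e^{-\mathrm i\omega}}{1-\rho e^{-\mathrm i\omega}},\qquad 0<\rho<1 .
\]
Assumption (A4) holds uniformly in $\rho$. We claim that $\Delta$ stays bounded away from zero as $\rho\to1$, as a diffusion approximation would also suggest.

Otherwise \eqref{eq:power} holds along a sequence. Pass to a subsequence on which the true $(m,\sigma)$ converges. Since $N$ is not affine, some $\hat N_j$ with $j\ge2$ has a nonzero limit. By \eqref{eq:dom}, $\Phi$ is at least a fixed multiple $c'>0$ of the $j$-fold convolution of $|G|^2$, whose autocovariance is $\rho^{j|\tau|}$. Since $|L|\ge|H|/2$,
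\[
\int|L|^2\Phi\ge\frac{c'\gamma^2}{4}(1-\rho)^2\sum_{t,\tau\ge0}\rho^{t+\tau+j|t-\tau|}
\ge\frac{c'\gamma^2}{4}\Big(\frac{1-\rho}{1-\rho^{j+1}}\Big)^2\ge\frac{c'\gamma^2}{4(j+1)^2}.
\]
This contradicts \eqref{eq:power}. So the open-loop conclusion of~\cite{mbs} does not extend to the closed loop.

\subsubsection{When the loop is Gaussian but not linear}
Let $d$ be any noise satisfying (A1), and let $N$ be a fixed odd, nonlinear, $1$-Lipschitz function, such as a saturation. Take $G=U$ and $H=\gamma U$, where
\[
U=e^{-\mathrm i\omega}\Big(\frac{e^{-\mathrm i\omega}-1/2}{1-e^{-\mathrm i\omega}/2}\Big)^{\nu}.
\]
This filter is all-pass, so $\lambda=1$. The Fourier coefficients of the $n$th power of the factor in parentheses are uniformly $O(n^{-1/3})$~\cite{szehr}. Expanding $A$ and $L$ in powers of $U$ gives $\|a\|_\infty+\|l\|_\infty=O(\nu^{-1/3})$.

Let $Z$ be standard normal. By the intermediate value theorem, there is $\sigma^2\in[1,(1-\gamma^2)^{-1}]$ with
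\begin{equation}\label{eq:sigma}
\sigma^2=1+\gamma^2\,\E N(\sigma Z)^2 .
\end{equation}
Put $k=\E N'(\sigma Z)$ and $V=\E N(\sigma Z)^2-k^2\sigma^2>0$. Consider the candidate
\[
m=0,\qquad S=\frac{1+\gamma^2V}{|1-k\gamma U|^2}=\sigma^2\sum_{j\in\mathbb Z}(k\gamma)^{|j|}U^j .
\]
Since $\int U^j=0$ for $j\ne0$, it has variance $\sigma^2$. Also $R_x(\tau)=O(\nu^{-1/3})$ for $\tau\neq0$. Hence $\|\Phi-V\|_2^2\le C\sum_{\tau\ne0}R_x(\tau)^4\to0$ as $\nu\to\infty$, and so $\delta\to0$. By Theorem~\ref{thm:suff}, $v$ is asymptotically Gaussian with variance \eqref{eq:sigma}.

Two common shortcuts fail in this example. First, statistical linearization drops $\Phi$ and predicts $\sigma^2(1-k^2\gamma^2)=1$. The correct right-hand side is $1+\gamma^2V$.

Second, one might infer from the Gaussian limit that $S_w\approx k^2S+\Phi$. But Theorem~\ref{thm:suff}(iii) with $z=w$ gives, in $L^1$,
\[
S_w=k^2S+\Phi+2kV\operatorname{Re}L+o(1).
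\]
Since $U(\omega)$ is uniformly distributed on the unit circle, the $L^1$ norm of the extra term does not depend on $\nu$. It is positive if $k\ne0$. Thus the Hermite formula predicts each lag of the autocovariance of $w$ correctly, but not its PSD. The gain $k$ must be absorbed into the loop first, as in \eqref{eq:df}.

\section{CONCLUSIONS}

Under the circle criterion and a bandwidth condition, we have bounded the error of the stochastic describing function method by quantities computed from its own equations. For Gaussian noise that excites the band of the loop, the resulting condition is necessary and sufficient. It shows that a low-pass plant is neither necessary nor sufficient for a Gaussian limit.

Several questions remain. Our converse assumes Gaussian noise and concerns Gaussianity jointly with the input; we do not characterize Gaussianity of $v$ alone. The general rates in Theorem~\ref{thm:suff} are slow, and we do not expect them to be sharp. We have not proved convergence of the fixed-point iteration for $\gamma\ge1/\sqrt2$, and we have not treated loops that violate the circle criterion.

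\appendix

\subsection{The Fixed-Point Iteration}

We prove Proposition~\ref{prop:iter}. Let $\zeta,\zeta'$ be independent Gaussian white noises. Consider the Hilbert space of processes $x=m+Q\zeta+Q'\zeta'$ with $Q,Q'\in L^2$. Let $\mathcal A(x)=\mu+k(x-m)$ be the projection of $N(x)$ onto this space. For any PSD $\Psi$, the map
\begin{equation}\label{eq:inner}
x\mapsto G\zeta+H\big(\mathcal A(x)+\sqrt\Psi\,\zeta'\big)
\end{equation}
is a $\gamma$-contraction. Its fixed points correspond exactly to the solutions of \eqref{eq:df} with $\Phi$ frozen at $\Psi$. Denote the unique fixed point by $x(\Psi)$. Then $\mathcal T\Psi$ is the distortion PSD of $x(\Psi)$, so $\mathcal T$ is well defined.

\medskip\noindent\textit{Contraction.}
Let $e=\|\sqrt\Psi-\sqrt{\tilde\Psi}\|_2$ and $u=\|\mathcal A(x(\Psi))-\mathcal A(x(\tilde\Psi))\|$. Then
\[
u\le\|x(\Psi)-x(\tilde\Psi)\|\le\gamma(u+e),
\]
so $x(\Psi)$ is a Lipschitz function of $\sqrt\Psi$. By \eqref{eq:couple},
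\[
\big\|\sqrt{\mathcal T\Psi}-\sqrt{\mathcal T\tilde\Psi}\big\|_2^2\le\gamma^2(u+e)^2-u^2\le\frac{\gamma^2}{1-\gamma^2}\,e^2 .
\]
Hence $\mathcal T$ has a unique fixed point $\Phi_*$, and \eqref{eq:df} has a unique solution.

\medskip\noindent\textit{Bounds.}
We have $(1-k^2)(1-\gamma^2)\le(1-|k|\gamma)^2$. So \eqref{eq:phi} gives, for $p=1$ and $p=\infty$,
\[
\|\mathcal T\Psi\|_p\le\frac{\||G|^2\|_p+\gamma^2\|\Psi\|_p}{1-\gamma^2}.
\]
Iterating from $\Psi=0$ yields $\|\Phi_*\|_1\le(1-2\gamma^2)^{-1}$ and $\|\Phi_*\|_\infty\le\lambda(1-2\gamma^2)^{-1}$. The solution also satisfies $\sigma\ge\|A\|_2\ge1/2$ and $|m|\le\gamma(K+|m|+\sigma)$. It is therefore a candidate.

\medskip\noindent\textit{Stability.}
Let $(m,S)$ be any candidate, and put $x^\circ=m+A\zeta+L\sqrt\Phi\,\zeta'$. Then $\|\sqrt{S_{x^\circ}}-\sqrt S\|_2\le\delta$. By \eqref{eq:couple}, the bias and gain of $x^\circ$ are within $C\delta$ of $\mu$ and $k$. So the map \eqref{eq:inner} with $\Psi=\Phi$ moves $x^\circ$ by at most $C\delta$, and $\|x^\circ-x(\Phi)\|\le C\delta$.

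By \eqref{eq:couple} again, $\|\sqrt{\mathcal T\Phi}-\sqrt\Phi\|_2\le C\delta$. The contraction property now gives $\|\sqrt\Phi-\sqrt{\Phi_*}\|_2\le C\delta$ and $\|x^\circ-x(\Phi_*)\|\le C\delta$. Hence $|k-k_*|\le C\delta$, where stars refer to the exact solution. Finally,
\[
|\beta-\beta_*|\le\|L\Phi-L_*\Phi_*\|_1\le C\delta .
\]

\subsection{Smoothing the Noise}

We prove \eqref{eq:psi}. By the quantile transform, we may write $d_t=\psi_0(\zeta_t)$ with $\psi_0$ nondecreasing. Truncating $\psi_0$ at $\pm T$ changes $d_t$ by at most $\sqrt{K/T}$ in $L^2$. The truncated function has total variation at most $2T$. Convolving it with a smooth bump of width $u\le1$ therefore costs at most $CT\sqrt u$ in $L^2$. The result has first and second derivatives bounded by $CT/u^2$. Take $T=C/s^2$ and $u=cs^2/T^2$, then subtract the mean and normalize the variance.

\end{document}
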